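\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dep}{\operatorname{dep}}

\title{A Splitting Theorem for Multi-Differential Fairness\\ over Intersectional Sub-Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is multi-differentially fair if its outcome is nearly independent of a sensitive attribute inside every sub-population of a given collection. This paper determines which classifiers have this property when sub-populations are intersections of range conditions on single features. Exact fairness holds if and only if the variables split into two independent parts, one containing the sensitive attribute and the other the outcome. Our main theorem is a stable form of this statement for binary data. With $d$ features and mass-weighted violations at most $t^{d+1}$, the joint distribution is within $O(t\log^4(e/t))$ of a split in total variation. The constant is absolute, the distribution is arbitrary, and for every $d$ the bound is optimal up to the logarithmic factor. For real-valued features we obtain the same exponent in a weaker distance, with a constant polynomial in $d$.
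\end{abstract}

\section{Introduction}

A risk assessment tool can flag two racial groups at equal rates overall, yet at very different rates among young defendants with no prior record. To expose such cases, Gitiaux and Rangwala \cite{GR} introduced multi-differential fairness, which compares outcome rates across sensitive groups inside each sub-population of a rich collection. Their auditor found violations even in classifiers that had been repaired for aggregate fairness. They closed by asking what properties a classifier would have if it were trained to satisfy the constraint.

We answer this question for intersectional sub-populations, that is, conjunctions of conditions on single features. There is one evident way to be fair on all of them. Suppose that the sensitive attribute together with some features is independent of the outcome together with the remaining features. A conjunction selects on the two parts separately, so they stay independent. We call this a \emph{split}.

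At issue is whether fairness can also come from cancellation. The sensitive attribute may reach the outcome along many paths of opposite signs, and a designer can tune the classifier separately at every feature vector. We show that exact cancellation in all sub-populations is impossible. For binary data we also determine how far approximate cancellation can go: up to a logarithmic factor per link, no distribution hides a connection better than a Markov chain passing through all the features.

The contributions are as follows:
\begin{itemize}
\item For any distribution of real-valued features, exact multi-differential fairness over conjunctions of ranges is equivalent to a split (Theorem \ref{thm:exact}). This identifies all exactly fair classifiers (Corollary \ref{cor:train}).
\item For binary data with $d$ features, unfairness at most $t^{d+1}$ forces a split up to $O(t\log^4(e/t))$ in total variation (Theorem \ref{thm:main}). The exponent $d+1$ cannot be lowered. This is our main result.
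\item For real-valued features, unfairness is at least a product of $d+1$ dependences, up to a factor $(2d+2)^{O(d)}$ (Theorem \ref{thm:order}).
\item If a feature is associated with the sensitive attribute in one conjunction and with the outcome in another, then some conjunction has a violation. The bound involves only the features that appear, not their total number (Theorem \ref{thm:trans}).
\end{itemize}

\paragraph{Related Work}
This paper draws on three lines of work. First, fairness over rich collections of groups originates with \cite{KNRW,HKRR}. Later work studies how to enforce it over conjunctions \cite{NKKPM} and how hard it is to audit \cite{HJ}. Those papers compare a group with the whole population or with its true labels. The definition of \cite{GR} compares sensitive groups \emph{within} a sub-population. The resulting constraint is quadratic in the indicator of the sub-population, which is the source of our results.

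Secondly, Geiger and Heckerman \cite{GH} call two variables totally independent if they are independent given any values of any subset of the other variables. Their notion also underlies irrelevance in feature selection \cite{KJ}. They show that total independence implies a split for regular Gaussian distributions and for strictly positive binary distributions. Positivity excludes every deterministic classifier, and we remove it. The case of one binary feature is the classical weak transitivity property \cite{Pearl}. In causal discovery, near-cancellation is usually excluded by assumption, although it occurs on large sets of parameters \cite{URBY}. Our bounds need no such assumption.

Thirdly, the algebra behind the exact statement is known in other settings. A multi-affine polynomial factors when certain $2\times2$ determinants vanish identically \cite{SV}. Closely related facts concern entangled pure states \cite{PR,GG} and factored sets \cite{Garrabrant}. Once conjunctions are related to these determinants, Theorem \ref{thm:exact} is a short step from this literature. Those results are qualitative, and we know of no earlier quantitative version. Our proofs use Mahler's measure \cite{Mahler} and a standard lower bound on norms of products of polynomials \cite{BST}. The distance between variables that we introduce is modeled on the log-determinant metric for Markov trees \cite{Steel}.

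\section{Multi-Differential Fairness and Splits}

\paragraph{Preliminary}
An individual has auditing features $X=(X_1,\dots,X_d)\in\mathbb{R}^d$ with $d\ge1$, a sensitive attribute $S$ and a classifier's outcome $Y$. Unless stated otherwise, $S,Y\in\{-1,1\}$. We write $X_A=(X_i)_{i\in A}$. A \emph{box} in a set of variables is an event that confines each of them to an interval $(a,b]$, possibly the whole line. For binary features, boxes are the usual conjunctions.

\paragraph{Assumptions}
The law of $(S,X,Y)$ is arbitrary. The classifier may be randomized and may use inputs that the auditor does not observe. We do not assume common support. Constants in $O(\cdot)$ are absolute.

\subsection{Multi-Differential Fairness}

\begin{defn}[\cite{GR}, specialized to boxes]\label{def:mdf}
A classifier is $(\alpha,\delta)$-multi-differentially fair if
\[
e^{-\delta}\le\frac{\Pr[Y=y\mid S=1,G]}{\Pr[Y=y\mid S=-1,G]}\le e^{\delta}\qquad(y=\pm1)
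\]
for every box $G$ in $X$ on which both values of $S$ have positive probability and $\Pr[Y=y,G]\ge\alpha$ for both $y$. Here $0/0=1$. The classifier is \emph{exactly fair} if this holds with $\alpha=\delta=0$.
\end{defn}

As in \cite{GR}, we merge the size and the severity of a violation into one number. For real variables $U,V$ and a set $T$ of other variables, let
\[
\gamma(U,V\mid T)=\sup\big|\Pr[U\in I,V\in J,G]\Pr[G]-\Pr[U\in I,G]\Pr[V\in J,G]\big|,
\]
where $I,J$ are intervals and $G$ is a box in $T$. The \emph{unfairness} of the classifier is $\gamma=\gamma(S,Y\mid X)$.

\begin{lem}\label{lem:gamma}
An $(\alpha,\delta)$-multi-differentially fair classifier has $\gamma\le\max(\alpha,\delta/4)$. A classifier is exactly fair if and only if $\gamma=0$.
\end{lem}

\subsection{Splits}

\begin{defn}
A set $A\subseteq\{1,\dots,d\}$ with complement $B$ is a \emph{split} if $(S,X_A)$ is independent of $(X_B,Y)$.
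\end{defn}

Write $\dep(U;V)=\|P_{UV}-P_U\otimes P_V\|_1$, which is twice a total variation distance. We measure how far $A$ is from being a split by
\[
\tau(A)=\dep(S,X_A;\,X_B,Y),\qquad
\kappa(A)=\sup\big|\Pr[G\cap G']-\Pr[G]\Pr[G']\big|,
\]
where $G$ is a box in $(S,X_A)$ and $G'$ is a box in $(X_B,Y)$. Each quantity vanishes exactly when $A$ is a split.

\section{Fairness Diagnostics: Splits and Violations}

\subsection{Exact Fairness}

\begin{thm}\label{thm:exact}
For any law of $(S,X,Y)$ on $\mathbb{R}^{d+2}$, $\gamma=0$ if and only if there is a split.
\end{thm}

For binary variables, this says that total independence implies a split without any positivity assumption. For other features, ranges cannot be replaced by single values. If $S$ and $Y$ are independent fair coins and one four-valued feature encodes both, then $S$ and $Y$ are independent overall and given each value of the feature, but there is no split.

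\subsection{Approximate Fairness}

Let $\omega(t)=t\,(4+\ln(1/t))^4$ and $\omega(0)=0$. This function is continuous and increasing on $[0,1]$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every $d$ and every law of $(S,X,Y)$ on $\{-1,1\}^{d+2}$,
\[
\min_A\tau(A)\le C\,\omega\big(\gamma^{1/(d+1)}\big).
\]
\end{thm}

Equivalently, if $\tau(A)\ge\tau>0$ for all $A$, then some conjunction witnesses
\[
\gamma\ge\left(\frac{c\,\tau}{\ln^4(4/\tau)}\right)^{d+1}
\]
for an absolute $c>0$. The bound is exponentially small in $d$, and Section \ref{sec:chain} shows that it has to be. If an auditor checks only conjunctions of at most $k$ features, the theorem applies to each set of $k$ features, with $k$ in place of $d$.

\paragraph{Approach}
We define a distance between two variables by averaging the logarithm of their dependence over random complex re-weightings of the population. For every distribution, this distance obeys the triangle inequality up to an absolute constant. Small unfairness places $Y$ far from $S$, so sorting the features by their distance from $S$ reveals a wide gap.

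It remains to show that little dependence crosses the gap in the original distribution. A direct comparison with the re-weighted distribution loses a factor exponential in $d$. We instead discard features in shells, starting far from the gap, and show that the relevant distances barely move. A shell of $M$ features costs a factor exponential in $M$, which its distance from the gap pays for.

\subsection{Real-Valued Features}

\begin{thm}\label{thm:order}
For any law of $(S,X,Y)$ on $\mathbb{R}^{d+2}$, there are sets $\emptyset=A_0\subset A_1\subset\dots\subset A_d$ with $|A_j|=j$ such that
\[
\prod_{j=0}^{d}\kappa(A_j)\le(2d+2)^{13(d+1)}\,\gamma .
\]
In particular, $\min_A\kappa(A)\le(2d+2)^{13}\gamma^{1/(d+1)}$.
\end{thm}

Along a binary Markov chain, the end-to-end correlation is the product of the correlations of the links. Theorem \ref{thm:order} extends one direction of that identity to every distribution, provided that the auditor may choose a box.

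\subsection{Proxies}

\begin{thm}\label{thm:trans}
Let $U,V,W$ be distinct coordinates of a real random vector. Let $T$ be a set of coordinates other than $U,V$, and $T'$ a set of coordinates other than $V,W$. Put $T''=(T\cup T'\cup\{V\})\setminus\{U,W\}$ and $k=|T''|$. Then
\[
\gamma(U,V\mid T)\,\gamma(V,W\mid T')\le2^{5k+12}\,\gamma(U,W\mid T'').
\]
\end{thm}

Take $U=S$, $W=Y$ and a feature $V$. Suppose that $V$ is a proxy for race only among young urban defendants, and predicts the outcome only among older rural ones. These two groups are disjoint, yet some box in age, residence and $V$ must show a violation. For binary data, the theorem also shows that relevance in the sense of \cite{KJ} is transitive.

\section{Examples and Applications}

\subsection{Synthetic Data}\label{sec:chain}

Let $S,X_1,\dots,X_d,Y$ be a Markov chain of uniform signs in which consecutive variables have correlation $\rho\in(0,1)$. Fixing any feature makes $S$ and $Y$ independent. Hence only the whole population shows a violation, and $\gamma=\rho^{d+1}/4$. Every set $A$ separates two consecutive variables, so
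\[
\tau(A)\ge\rho\ge\gamma^{1/(d+1)},\qquad\kappa(A)\ge\rho/4 .
\]
Thus Theorem \ref{thm:main} is optimal for every $d$ up to its constant and logarithmic factor. The exponent in Theorem \ref{thm:order} is optimal as well.

\subsection{Case Study: Training under the Constraint}

Fix the law of $(S,X)$. Call a set $B$ of features \emph{detached} if $X_B$ is independent of the vector formed by $S$ and all other features. A classifier is described by $q(x,s)=\Pr[Y=1\mid X=x,S=s]$.

\begin{cor}\label{cor:train}
(i) There is a largest detached set $B^*$. A classifier is exactly fair if and only if $q(X,S)$ is almost surely a function of $X_{B^*}$.

(ii) Let the features be binary and the classifier be $(\alpha,\delta)$-multi-differentially fair, with $\alpha\le1$ and $\delta\le4$. Put $\epsilon=C\omega(\max(\alpha,\delta/4)^{1/(d+1)})$. Then the features can be partitioned into $A$ and $B$ so that
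\[
\dep(S,X_A;X_B)\le\epsilon,\qquad\E\big|q(X,S)-\Pr[Y=1\mid X_B]\big|\le\epsilon .
\]
\end{cor}

Among classifiers that read $(X,S)$, the most accurate exactly fair one is therefore the Bayes classifier on $X_{B^*}$. If no nonempty set is detached, an exactly fair outcome is independent of all the features.

\subsection{Raw Data vs. Re-Balanced Data}

The auditor of \cite{GR} first re-weights the data so that $S$ is independent of $X$. Corollary \ref{cor:train} shows that this step decides what is being tested. After exact re-balancing every feature is detached, and exact fairness means that $q(x,s)$ does not depend on $s$. On raw data, even a classifier that ignores $s$ fails as soon as it depends on a feature outside $B^*$.

\section{Conclusion}

Exact multi-differential fairness over boxes can only come from a split of the variables. For binary data, approximate fairness forces an approximate split, at a rate that is optimal up to a logarithmic factor, uniformly in the number of features.

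Two questions remain: (i) whether the logarithmic factor in Theorem \ref{thm:main} can be removed; and (ii) whether the constant in Theorem \ref{thm:order} can be reduced to $2^{O(d)}$.

\section{Appendix}

\paragraph{Lemma \ref{lem:gamma}}
\begin{proof}
For a box $G$, the quantity maximized in $\gamma$ is zero or equals
\[
\Pr[S=1,G]\Pr[S=-1,G]\,\big|\Pr[Y=1\mid S=1,G]-\Pr[Y=1\mid S=-1,G]\big|.
\]
If Definition \ref{def:mdf} applies to $G$, this is at most $(1-e^{-\delta})/4\le\delta/4$. It vanishes if a value of $S$ is absent from $G$. Exchanging $S$ and $Y$ shows that it is at most $\min_y\Pr[Y=y,G]$, which covers the remaining boxes. The same formula gives the second claim.
\end{proof}

\paragraph{Theorem \ref{thm:trans}}
A \emph{block} is a nonempty set of variables. For a block $U$, let $\K_U$ be the set of finite sums $\sum_kc_k1_{G_k}$, where the $G_k$ are boxes in $U$ and the complex numbers $c_k$ satisfy $\sum_k|c_k|\le1$. Given $N$ disjoint blocks and one function of each, put $F(v_1,\dots,v_N)=\E[v_1\cdots v_N]$. For two of the blocks, define the \emph{minor}
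\[
\mu_{UV}(a,a',b,b';v)=F(a,b,v)F(a',b',v)-F(a,b',v)F(a',b,v).
\]
Here $a,a'$ are functions of $U$, $b,b'$ are functions of $V$, and $v$ lists the functions of the other blocks. Let $\Delta_{UV}$ be the supremum of $|\mu_{UV}|$ when each function lies in the set $\K$ of its block. On these sets $|F|\le1$, so $\Delta_{UV}\le2$.

\begin{lem}\label{lem:polar}
If the blocks are the single variables $U$, $V$ and the $k$ members of $T$, then
$\gamma(U,V\mid T)\le\Delta_{UV}\le2^{k+2}\gamma(U,V\mid T)$.
\end{lem}

\begin{proof}
For the first inequality take $a'=b'=1$. For the second, write $g=\gamma(U,V\mid T)$ and fix a box $G$ in $T$ of mass $p>0$. The numbers $\Pr[U\in I,V\in J,G]$ and $\Pr[U\in I,G]\Pr[V\in J,G]/p$ lie in $[0,p]$ and differ by at most $g/p$. The second array has vanishing minors, so the minors of the first are at most $4g$. By linearity this bound extends to $a,a'\in\K_U$ and $b,b'\in\K_V$.

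The minor is a quadratic form $Q$ in the function of each member of $T$. Let $\tilde Q$ be the associated symmetric bilinear form and $h_r=1_{(-\infty,r]}$. Then
\[
2\tilde Q(h_r-h_s,h_{r'}-h_{s'})=Q(h_r-h_{s'})+Q(h_s-h_{r'})-Q(h_r-h_{r'})-Q(h_s-h_{s'}).
\]
Each argument on the right is, up to sign, the indicator of an interval. Passing from indicators to all of $\K$ therefore costs a factor $2$. We do this for the members of $T$ one at a time.
\end{proof}

\begin{lem}\label{lem:trans}
For three of the $N$ blocks, $\Delta_{UV}\Delta_{VW}\le4\cdot16^N\Delta_{UW}$.
\end{lem}

\begin{proof}
Take $a,a'\in\K_U$, $b,b'\in\K_V$ and $c,c'\in\K_W$, and suppress the functions $v$ of the other blocks. Let
\begin{align*}
P&=F(a,b,c)F(a',b',c)-F(a,b',c)F(a',b,c),\\
Q&=F(a,b,c)F(a,b',c')-F(a,b',c)F(a,b,c'),\\
w&=F(a,b,c)\,b'-F(a,b',c)\,b .
\end{align*}
Then $F(a,w,c)=0$, $F(a',w,c)=P$ and $F(a,w,c')=Q$. Hence
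\begin{equation}\label{eq:id}
\mu_{UW}(a,a',c,c';w,v)=-PQ .
\end{equation}
Since $w\in2\K_V$, we get $|PQ|\le4\Delta_{UW}$.

Regard $P$ and $Q$ as functions of the tuple $u=(a,a',b,b',c,c',v)$. Both are homogeneous polynomials of degree $2N$, and their suprema are $\Delta_{UV}$ and $\Delta_{VW}$. For admissible tuples $u_1,u_2$ and $|z|=1$, the tuple $u(z)=(u_1+zu_2)/2$ is admissible. The constant coefficient of $P(u(z))$ is $4^{-N}P(u_1)$, and the coefficient of $z^{2N}$ in $Q(u(z))$ is $4^{-N}Q(u_2)$. By Jensen's formula, the geometric mean of the modulus of a polynomial on the unit circle is at least the modulus of either extreme coefficient. So some $z$ satisfies $|P(u(z))Q(u(z))|\ge16^{-N}|P(u_1)Q(u_2)|$.
\end{proof}

Theorem \ref{thm:trans} follows from Lemmas \ref{lem:polar} and \ref{lem:trans}, applied to the $N=k+2$ variables of $T''\cup\{U,W\}$, because $4\cdot16^{k+2}\cdot2^{k+2}=2^{5k+12}$.

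\paragraph{Theorems \ref{thm:order} and \ref{thm:exact}}
The next lemma lets us merge blocks. For $p,q\in\mathbb{C}^2$ write $p\wedge q=p_1q_2-p_2q_1$.

\begin{lem}\label{lem:merge}
Let $\phi$ map a product of $m\ge1$ convex sets to $\mathbb{C}^2$ and be affine in each argument. Suppose that $|\phi(u)\wedge\phi(u')|\le\epsilon$ whenever $u,u'$ differ in one argument. Then $|\phi(u)\wedge\phi(u')|\le28^{m-1}\epsilon$ for all $u,u'$.
\end{lem}

\begin{proof}
It suffices to treat convex sets that are closed segments. The identity $(p\wedge q)r=(p\wedge r)q+(r\wedge q)p$ gives
\begin{equation}\label{eq:pivot}
|r|\,|p\wedge q|\le|q|\,|p\wedge r|+|p|\,|r\wedge q|.
\end{equation}
We use induction on $m$. For $m\ge2$ write $\phi(u,x)$, where $x$ is the last argument. Points with the same $x$ have wedge at most $\epsilon'=28^{m-2}\epsilon$.

Let $\phi^*=\phi(u^*,x^*)$ have maximal norm, which we may assume is positive. Given $x$, put $\tilde x=(2x^*+x)/3$ and $r=\phi(u^*,\tilde x)$. Then $|r|\ge|\phi^*|/3$ and $|r\wedge\phi^*|\le\epsilon/3$. By \eqref{eq:pivot}, $|\phi(u,\tilde x)\wedge\phi^*|\le3\epsilon'+\epsilon$. Since $\phi(u,x)=3\phi(u,\tilde x)-2\phi(u,x^*)$, it follows that $|\phi(u,x)\wedge\phi^*|\le11\epsilon'+3\epsilon$. Applying \eqref{eq:pivot} with $r=\phi^*$ bounds every wedge by $22\epsilon'+6\epsilon\le28\epsilon'$.
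\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Partition all the variables into a block $U\ni S$, a block $W\ni Y$ and $n-1$ single features. An ordering of these features defines $n$ cuts, each having $U$ and a prefix of the ordering on one side. We claim that, for some ordering, the product of $\kappa$ over these cuts is at most
\[
2^{12n\lceil\log_2n\rceil}\Delta_{UW}.
\]
For $n=1$, take $a'=b'=1$ in the minor.

For $n\ge2$, let $n_1=\lceil n/2\rceil$, $n_2=\lfloor n/2\rfloor$ and $\Delta=\Delta_{UW}$. Name the single features $V_1,\dots,V_{n-1}$ so that $\Delta_{UV_i}$ is nonincreasing. We form two smaller partitions. The first merges $V_{n_1},\dots,V_{n-1}$ into $W$. The second merges $V_1,\dots,V_{n_1}$ into $U$. Let $\Delta_1$ and $\Delta_2$ be their values of $\Delta_{UW}$.

Apply Lemma \ref{lem:merge} to $\phi(u)=(F(a,u,v),F(a',u,v))$, where $u$ lists the functions of the blocks being merged and $a,a'$ belong to the opposite end block. This bounds the new minors on product functions. Indicators of boxes are product functions, so by linearity the bound holds on the whole set $\K$ of the merged block. Thus
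\[
\Delta_1\le28^{n_2}\max\big(\Delta,\Delta_{UV_{n_1}}\big),\qquad
\Delta_2\le28^{n_1}\max\big(\Delta,\max_{i\le n_1}\Delta_{V_iW}\big).
\]
For $i\le n_1$, Lemma \ref{lem:trans} gives $\Delta_{UV_{n_1}}\Delta_{V_iW}\le\Delta_{UV_i}\Delta_{V_iW}\le4\cdot16^{n+1}\Delta$. The other products are at most $2\Delta$. Therefore
\[
\Delta_1\Delta_2\le64\cdot448^n\Delta\le2^{12n}\Delta .
\]
By induction, order the single features of each smaller partition, and place $V_{n_1}$ between the two lists. The $n$ cuts of this ordering are the $n_1$ cuts of the first partition and the $n_2$ cuts of the second. The claim follows because $\lceil\log_2n_i\rceil\le\lceil\log_2n\rceil-1$.

Finally take $U=\{S\}$, $W=\{Y\}$ and $n=d+1$. By Lemma \ref{lem:polar}, the product is at most $(2n)^{12n}2^{n+1}\gamma\le(2n)^{13n}\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If $\gamma=0$, then some $\kappa(A_j)$ vanishes. Boxes form a generating $\pi$-system, so $A_j$ is a split. Conversely, let $A$ be a split. A box in $X$ is the intersection of a box in $X_A$ and a box in $X_B$. Conditioning on it keeps the two parts independent.
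\end{proof}

\paragraph{Theorem \ref{thm:main}}
Let $n=d+1$ and $(Z_0,\dots,Z_n)=(S,X_1,\dots,X_d,Y)$. Both sides of the theorem are continuous in the law. We may therefore assume that all covariances $\operatorname{Cov}(Z_i,Z_j)$ are nonzero.

For a set $W$ of indices and distinct $i,j\in W$, define
\[
f^W(z)=\E\prod_{l\in W}(1+z_lZ_l),\qquad
D^W_{ij}=f^W\partial_i\partial_jf^W-\partial_if^W\partial_jf^W,\qquad
h^W_{ij}=\frac{D^W_{ij}}{(f^W)^2}.
\]
Setting $z_l=0$ removes $l$ from $W$. From now on the $z_l$ are independent and uniform on the unit circle, and
\[
\ell^W(i,j)=-\E_z\ln|h^W_{ij}(z)|.
\]
We omit $W$ when it contains all indices. Let $\|P\|$ be the largest modulus of a coefficient of a polynomial $P$, so that $\|f^W\|=1$. The polynomial $D^W_{ij}$ has degree at most $2$ in each variable, and its constant term is $\operatorname{Cov}(Z_i,Z_j)\ne0$.

Take the single variables of $W$ as blocks. Then $D^W_{ij}(z)$ is the minor $\mu_{ij}(1,Z_i,1,Z_j;v)$ with $v_l=1+z_lZ_l\in4\K_l$. Conversely, each function in $\K_l$ has the form $c+c'Z_l$ with $|c|,|c'|\le1$, and the minor is an alternating bilinear form in $(a,a')$ and in $(b,b')$. Since coefficients are bounded by the supremum on the torus, we obtain
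\begin{equation}\label{eq:norms}
e^{-O(|W|)}\Delta_{ij}\le\|D^W_{ij}\|\le e^{O(|W|)}\Delta_{ij}.
\end{equation}

\begin{lem}\label{lem:log}
Let $P\ne0$ have at most $m\ge1$ variables and degree at most $2$ in each. Put $\xi_P=\ln|P(z)|-\ln\|P\|$. Then $\E e^{|\xi_P|/4}\le e^{O(m)}$. In particular, $\E\xi_P^2=O(m^2)$.
\end{lem}

\begin{proof}
Clearly $|P(z)|\le3^m\|P\|$. For a linear polynomial in one variable, $|c+c'z|\ge\max(|c|,|c'|)\,|\sin\vartheta|$ with $\vartheta$ a uniform angle, and $\E|\sin\vartheta|^{-1/2}$ is finite. Factoring and using the Cauchy--Schwarz inequality gives $\E|P|^{-1/4}=O(\|P\|^{-1/4})$ when $m=1$.

In general, write $P=\sum_kP_kz_m^k$ and choose $k$ with $\|P_k\|=\|P\|$. Integrating over $z_m$ gives $\E|P|^{-1/4}\le O(1)\,\E|P_k|^{-1/4}$, and we conclude by induction. The second claim follows by integrating the resulting tail bound.
\end{proof}

\begin{lem}\label{lem:triangle}
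There is an absolute $c_0\ge0$ such that $\ell(u,v)\le\ell(u,i)+\ell(i,v)+c_0$ for all distinct indices $u,i,v$.
\end{lem}

\begin{proof}
Write $f=f_0+f_1z_i$ and $D_{uv}=e_0+e_1z_i+e_2z_i^2$. Apply the algebraic identity \eqref{eq:id} to the pairs $(1+z_uZ_u,Z_u)$, $(1,Z_i)$ and $(1+z_vZ_v,Z_v)$. Here $w=f_0Z_i-f_1$, so
\[
-D_{ui}D_{iv}=e_0f_1^2-e_1f_0f_1+e_2f_0^2 .
\]
Hence $|D_{ui}D_{iv}|\le3\max_k|e_k|\cdot\max_k|f_k|^2$. Take logarithms and expectations, and use Lemma \ref{lem:log} in the single variable $z_i$. This gives
\[
\E\ln|D_{ui}|+\E\ln|D_{iv}|\le\E\ln|D_{uv}|+2\,\E\ln|f|+O(1).
\]
Subtracting $4\,\E\ln|f|$ from both sides proves the lemma.
\end{proof}

We now fix the parameters. Let $t=\gamma^{1/n}$ and $L=\ln(1/t)$. The theorem is trivial if $L<1$, so assume $L\ge1$. Put $\Lambda=\ell(0,n)$. By Lemmas \ref{lem:polar} and \ref{lem:log} and by \eqref{eq:norms}, there is an absolute $c_1\ge0$ with $\Lambda/n-c_0\ge L-c_1$. Set
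\[
\theta=\theta_0+2\ln L,\qquad\lambda=L-2\theta-c_1,
\]
where $\theta_0$ is a large absolute constant. Since $e^{-\lambda}=e^{2\theta_0+c_1}\,tL^4$, it suffices to find $A$ with $\tau(A)=O(e^{-\lambda})$. We may assume $\lambda>0$. The constants in $O(\cdot)$ below do not depend on $\theta_0$.

\begin{lem}\label{lem:gap}
After renumbering the features, there is $k\in\{0,\dots,n-1\}$ such that $\ell(i,j)\ge\lambda+\theta(j-i)$ whenever $i\le k<j$.
\end{lem}

\begin{proof}
Let $p_0=0$, and for $i\ge1$ let $p_i$ be the point of $[0,\Lambda]$ nearest to $\ell(0,i)$. Renumber the features so that $0=p_0\le p_1\le\dots\le p_n=\Lambda$. If $p_j>p_i$, then $\ell(0,j)\ge p_j$, and $\ell(0,i)\le p_i$ when $i\neq0$. So Lemma \ref{lem:triangle} gives $\ell(i,j)\ge p_j-p_i-c_0$ in this case.

Consider the path $q_i=p_i-\theta i$. It rises by $\Lambda-\theta n$ in total, and its descending steps have total length at most $\theta n$. Hence the levels between $q_0$ and $q_n$ that it crosses exactly once have measure at least $\Lambda-2\theta n>0$. A level crossed only by the step from $k$ to $k+1$ lies between $\max_{i\le k}q_i$ and $\min_{j>k}q_j$. For some $k$, therefore,
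\[
\min_{j>k}q_j-\max_{i\le k}q_i\ge\Lambda/n-2\theta\ge\lambda+c_0 .
\]
Thus $p_j-p_i\ge\lambda+c_0+\theta(j-i)$ for $i\le k<j$.
\end{proof}

Call the indices $i\le k$ \emph{left} and the others \emph{right}. The \emph{rank} of a left index $i$ is $k+1-i$, and that of a right index $j$ is $j-k$. For $i,j$ on opposite sides, let $r_{ij}$ be the larger of their ranks, so that $r_{ij}\le|j-i|$. Let $W_M$ be the set of indices of rank at most $M$. Below, $M$ runs over $1,2,4,\dots,M^*$, where $M^*\ge n$ is a power of two. Put
\[
\epsilon_M=e^{-\lambda-\theta M/2}.
\]

\begin{lem}\label{lem:shell}
If $\theta_0$ is large enough, then for every $M$ and all $i,j\in W_M$ on opposite sides,
\begin{align}
\ell^{W_M}(i,j)&\ge\lambda+\theta\min(r_{ij},M/2)-1/M,\label{eq:inv}\\
\|D^{W_M}_{ij}\|&\le e^{O(M)}\epsilon_M\qquad\text{if }r_{ij}>M/2.\label{eq:outer}
\end{align}
\end{lem}

\begin{proof}
By Lemma \ref{lem:log}, \eqref{eq:inv} implies \eqref{eq:outer} for the same $M$. Lemma \ref{lem:gap} gives \eqref{eq:inv} for $M=M^*$. Assume that it holds for some $M\ge2$, and fix $i,j\in W_{M/2}$ on opposite sides. Write $h,\ell$ for the quantities of this pair in $W_M$, and $D',h',\ell'$ for those in $W_{M/2}$. If $\ell'\ge\lambda+\theta M/4$, then \eqref{eq:inv} holds for this pair at $M/2$. So assume that $\ell'<\lambda+\theta M/4$. It suffices to prove $|\ell-\ell'|\le1/M$.

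We pass from $h$ to $h'$ by removing the at most $M$ indices of $W_M\setminus W_{M/2}$ one at a time. Suppose that $o$ is removed from the current set $W$. By symmetry, assume that $o$ is on the side opposite to $j$. Since $f^W$ is affine in $z_o$,
\[
\frac{\partial_jf^W}{f^W}-\frac{\partial_jf^{W\setminus o}}{f^{W\setminus o}}=\frac{z_oD^W_{oj}}{f^Wf^{W\setminus o}} .
\]
The derivative of the left side in $z_i$ is $h^W_{ij}-h^{W\setminus o}_{ij}$. The polynomial $D^W_{oj}$ is obtained from $D^{W_M}_{oj}$ by setting variables to zero, so \eqref{eq:outer} bounds its coefficients. On the torus, the quotient rule gives
\[
\big|h^W_{ij}-h^{W\setminus o}_{ij}\big|\le\frac{e^{O(M)}\epsilon_M}{|f^Wf^{W\setminus o}|^2}.
\]

Let $H$ be a large constant. Let $\mathcal{G}$ be the event that $|\xi_P|\le HM$ for $P=D'$ and for each of the at most $M+1$ polynomials $f^W$ along the way. By Lemma \ref{lem:log}, its complement has probability $\beta\le e^{(O(1)-H/4)M}$. On $\mathcal{G}$,
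\[
|h-h'|\le e^{(4H+O(1))M}\epsilon_M,\qquad|h'|\ge e^{-\ell'-(3H+O(1))M}.
\]
By our assumption on $\ell'$, it follows that $|h/h'-1|\le e^{(7H+O(1)-\theta/4)M}$ on $\mathcal{G}$.

Put $\zeta=\ln|h|-\ln|h'|$. If $\theta_0$ is large in terms of $H$, then $|\zeta|\le1/(2M)$ on $\mathcal{G}$. By Lemma \ref{lem:log}, the standard deviation of $\zeta$ is $O(M)$. Applying the Cauchy--Schwarz inequality to $\zeta-\E\zeta$ on the complement of $\mathcal{G}$ gives
\[
|\ell-\ell'|=|\E\zeta|\le\big|\E[\zeta\mid\mathcal{G}]\big|+\frac{O(M)\sqrt\beta}{1-\beta}.
\]
Choose the absolute constant $H$ so that the last term is at most $1/(2M)$ for all $M$, and then choose $\theta_0$.
\end{proof}

The last lemma converts small minors into total variation. It adds noise so that no conditioning event is too rare.

\begin{lem}\label{lem:tv}
Let $U,R$ take finitely many values and let $V\in\{-1,1\}^m$, $m\ge0$. Suppose that
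\[
\sum_{u,r}\Big|\E[a1_{U=u}1_{R=r}]\,\E[a]-\E[a1_{U=u}]\,\E[a1_{R=r}]\Big|\le\epsilon
\]
for every $a=\prod_la_l(V_l)$ with $0\le a_l\le1$. Then for $0<\eta<1/2$,
\[
\dep(U,V;R)\le(1-2\eta)^{-m}\Big(\dep(V;R)+2^m\min\big(\sqrt{2\epsilon},\,\eta^{-m}\epsilon\big)\Big).
\]
\end{lem}

\begin{proof}
Obtain $\tilde V$ from $V$ by flipping each sign independently with probability $\eta$. The inverse of one flip has norm $1/(1-2\eta)$ on $\ell_1$. Hence $\dep(U,V;R)\le(1-2\eta)^{-m}\dep(U,\tilde V;R)$.

For each $v$, the weight $a=\Pr[\tilde V=v\mid V]$ has the required form, and $p_v=\Pr[\tilde V=v]\ge\eta^m$. So
\[
p_v\,\|P_{UR|v}-P_{U|v}\otimes P_{R|v}\|_1\le\min(\epsilon/p_v,\,2p_v)\le\min\big(\sqrt{2\epsilon},\,\eta^{-m}\epsilon\big).
\]
Summing over $v$ bounds the distance from $P_{U\tilde VR}$ to $P_{U|\tilde V}P_{\tilde VR}$. The distance from the latter to $P_{U\tilde V}\otimes P_R$ equals $\dep(\tilde V;R)$, which is at most $\dep(V;R)$.
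\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tau_M$ be the value of $\dep$ between the left and right variables of $W_M$, with $\tau_{1/2}=0$. Let $U$ consist of the left variables with rank in $(M/2,M]$, let $V$ consist of the left variables of smaller rank, and let $R$ consist of the right variables of $W_M$.

By \eqref{eq:outer} and \eqref{eq:norms}, $\Delta_{ij}\le e^{O(M)}\epsilon_M$ within $W_M$ for every $i$ in $U$ and $j$ in $R$. For each such $i$, apply Lemma \ref{lem:merge} to the variables of $R$. Then fix two product functions of $R$ and apply it to the variables of $U$. This shows that all minors between $U$ and $R$ are at most $e^{O(M)}\epsilon_M$ when every function is a product of $[0,1]$-valued functions of single variables. Summing over at most $2^{2M}$ pairs $(u,r)$ gives the hypothesis of Lemma \ref{lem:tv} with $\epsilon=e^{O(M)}\epsilon_M$. If $U$ or $R$ is empty, that hypothesis is trivial.

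Use Lemma \ref{lem:tv} with $\eta=1/(4M^2)$ to remove $U$. Since $m\le M/2$, we have $(1-2\eta)^{-m}\le e^{1/(2M)}$ and $\eta^{-m}\le(2M)^M$. Then remove the right variables with rank in $(M/2,M]$ in the same way, giving the variables already removed the constant function $1$. The two steps yield
\[
\tau_M\le e^{1/M}\Big(\tau_{M/2}+e^{O(M)}\min\big(\sqrt{\epsilon_M},\,M^M\epsilon_M\big)\Big).
\]
If $M\le L$, the choice of $\theta$ gives $M^M\epsilon_M\le e^{-\lambda-\theta_0M/2}$. If $M>L$, then $M>\lambda$ and so $\sqrt{\epsilon_M}\le e^{-\lambda+M/2-\theta_0M/4}$. For large $\theta_0$, both cases give
\[
\tau_M\le e^{1/M}\big(\tau_{M/2}+e^{-\lambda-M}\big).
\]
The factors $e^{1/M}$ multiply to at most $e^2$, so $\tau_{M^*}=O(e^{-\lambda})$. Since $W_{M^*}$ contains every index, $\tau_{M^*}=\tau(\{1,\dots,k\})$. This proves the theorem.
\end{proof}

\paragraph{Corollary \ref{cor:train}}
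\begin{proof}
(i) If $B$ and $B'$ are detached, the law of $(S,X)$ is a product over the four parts into which they divide the variables. So $B\cup B'$ is detached, and $B^*$ exists. If the classifier is exactly fair, Theorem \ref{thm:exact} gives a split $A$. Its complement $B$ is detached and $q$ is a function of $X_B$, hence of $X_{B^*}$. Conversely, if $q$ is a function of $X_{B^*}$, then the complement of $B^*$ is a split.

(ii) Lemma \ref{lem:gamma} and Theorem \ref{thm:main} give $A$ with $\tau(A)\le\epsilon$. Dropping $Y$ gives the first bound. By the triangle inequality, $\|P_{SXY}-P_{SX}P_{Y|X_B}\|_1\le2\epsilon$. The left side equals $2\,\E|q(X,S)-\Pr[Y=1\mid X_B]|$.
\end{proof}

\end{document}
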